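# Computational complexity of exact two-stage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage stochastic linear programming with independent parameters is ♯P-hard. We ask whether counting also suffices to solve it exactly. The known argument for this has a gap: even with fair coins as the only randomness, the optimal value can have exponentially many digits, and two decisions can differ in value by a doubly exponentially small amount. We show that nevertheless, under standard boundedness assumptions, a randomized polynomial-time algorithm with a ♯P-oracle finds an exactly optimal first-stage decision and compares the optimal value with any given rational. Here the constraint data are discrete and the costs are discrete or uniform. If the constraint data may also be uniform, the same resources suffice to compare the expected recourse at a given feasible decision with a rational. Removing the randomization would place PosSLP in $\mathrm{P}^{\sharp\mathrm{P}}$.

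## 1 Introduction

In a two-stage stochastic program a decision is taken before the data are known, and is corrected once they have been observed. The linear model is

$$\max\{c^Tx+Q(x)\mid Ax\le b,\ x\ge 0\},$$

with

$$Q(x)=E[\max\{\mathbf q^Ty\mid Wy\le \mathbf h-\mathbf Tx,\ y\ge 0\}],$$

where $x\in\mathbb R^n$, $y\in\mathbb R^{n_1}$ and $W$ has $m_1$ rows. The entries of $\mathbf q$, $\mathbf T$ and $\mathbf h$ are independent random variables. Each is either *discrete*, given by a finite list of values and their positive probabilities, or *uniform* on a given interval. All data are rational and written in binary.

Throughout we make two boundedness assumptions. The set $X=\{x\ge0\mid Ax\le b\}$ is bounded, and the dual of the second-stage problem is feasible for every realization of $\mathbf q$. We call $x\in X$ *feasible* if the second stage is feasible for every realization, and we write $f(x)=c^Tx+Q(x)$.

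Dyer and Stougie [7] proved that this problem is ♯P-hard. They also discussed upper bounds. For discrete parameters they argued that $Q(x)$ can be evaluated with a ♯P-oracle, since each scenario leaves only a linear program, and they deduced from concavity that the problem is in $\mathrm P^{\sharp\mathrm P}$. For continuous parameters they warned that exact computation might lie outside PSPACE, referring to Lawrence's result [13] that the volume of a polytope can have exponentially many digits.

We will see that Lawrence's phenomenon already occurs in the discrete case. Each scenario contributes a short fraction, but different scenarios contribute different denominators. The argument of [7] is sound when there is a short common denominator, for example when $W$ is totally unimodular. In general, no polynomial-time algorithm can write down $Q(x)$ as a fraction, whatever oracle it has. Nor do polynomially many leading digits always reveal the best decision. So the question arises: *is counting enough to solve the problem exactly?*

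We show that it is, given one randomly chosen prime. In Section 2 we isolate the arithmetic difficulty as a problem called SIGN, and place it in $\mathrm{BPP}^{\sharp\mathrm P}$, that is, bounded-error randomized polynomial time with a ♯P-oracle. In Section 3 we prove that exact two-stage programming, with $\mathbf T$ and $\mathbf h$ discrete and $\mathbf q$ discrete or uniform, is equivalent to SIGN under deterministic polynomial-time Turing reductions. It is therefore equivalent to ♯P under randomized reductions. When $\mathbf T$ and $\mathbf h$ may also be uniform, we obtain the same bound for comparing $Q(x)$ with a rational and for finding any one of its digits. In Section 4 we construct near ties, and use them to reduce PosSLP to exact two-stage programming. Whether the random prime can be avoided remains open.

## 2 Complexity of summing over the scenarios

A *long sum* is given by a Boolean circuit which maps each $i\in\{0,1\}^k$ to an integer $\alpha_i$ and a positive integer $\beta_i$. Its value is

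$$S=\sum_{i\in\{0,1\}^k}\alpha_i/\beta_i ,$$

and its *size* is the length of the description of the circuit. If the size is at most $L$, we may assume $k\le L$ and $|\alpha_i|,\beta_i<2^L$.

To construct a long sum in polynomial time, it is enough to give a polynomial-time algorithm that computes a term from an index of polynomial length. Indices that encode nothing receive the term 0. In particular, rational linear combinations of long sums are long sums.

**Definition 2.1** SIGN. *Given a long sum, decide whether its value is negative, zero or positive.*

With an oracle for SIGN we can find $\lfloor S\rfloor$ by bisection. Hence the oracle evaluates ♯P functions and solves NP search problems.

It also gives the binary digit $\lfloor 2^tS\rfloor \bmod 2$, even when $t\ge0$ is written in binary. Indeed, repeated squaring shows that $\sum_i(2^t\alpha_i\bmod 2\beta_i)/\beta_i$ is a long sum, and it differs from $2^tS$ by an even integer.

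The next proof combines this way of reaching distant digits, familiar from [3], with the bisection and fingerprinting used by Nisan [17] in communication protocols for threshold functions.

**Theorem 2.1** SIGN *is in* $\mathrm{BPP}^{\sharp\mathrm P}$. *More precisely, there is a deterministic polynomial-time algorithm with a ♯P-oracle, taking a long sum and a prime as input, with the following property. For large $L$, all but a fraction $2^{-L}$ of the primes with $8L$ binary digits make it answer* SIGN *correctly on every long sum of size at most $L$.*

PROOF. Let $K=2^k$, and for integers $t\ge0$ put

$$S_t=\sum_i\lfloor 2^t\alpha_i/\beta_i\rfloor .$$

Then

$$2^tS-K<S_t\le 2^tS,\qquad 0\le S_{t+1}-2S_t\le K. \tag{1}$$

Call $t$ *undecided* if $|S_t|\le K$, and *decided* otherwise. By (1), if $t$ is decided then $S$ has the sign of $S_t$. If $S\ne0$ then $|S|\ge1/\prod_i\beta_i\ge 2^{-LK}$. Thus $\tau=LK+k+2$ is undecided if and only if $S=0$. Note that $\tau\le2^{2L}$.

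The integer $S_t$ may be exponentially long, but its residue modulo the given prime $p$ is accessible, since

$$\left\lfloor \frac{2^t\alpha_i}{\beta_i}\right\rfloor\equiv\left\lfloor\frac{2^t\alpha_i\bmod p\beta_i}{\beta_i}\right\rfloor \pmod p .$$

The right-hand side is a non-negative integer, computable in time polynomial in $L$ for $t\le\tau$. Its sum over $i$ is therefore a ♯P function. So one oracle call gives the residue $r_t$ of $S_t$ in the interval $(-p/2,p/2)$. If $t$ is undecided, then $r_t=S_t$.

Call $p$ *good* if $|r_t|>K$ for every long sum of size at most $L$ and every decided $t\le\tau$. With a good prime, $r_t$ tells us whether $t$ is decided, and we proceed as follows.

If $\tau$ is undecided, we report $S=0$. If $0$ is decided, we report the sign of $r_0$, which equals $S_0$ because $|S_0|\le2^{2L}$. Otherwise we bisect $[0,\tau]$, keeping the left endpoint undecided and the right endpoint decided. This needs no monotonicity, and after $O(L)$ steps it gives an undecided $t$ with $t+1$ decided. By (1), $|S_{t+1}|\le3K$. Hence $S_{t+1}=r_{t+1}$, and we report its sign.

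A prime that is not good divides a non-zero integer $S_t-j$ with $t\le\tau$ and $|j|\le K$. This integer has absolute value at most $2^{t+2L+1}$, and so has at most $2^{2L+1}$ prime divisors. There are at most $2^{L+1}\cdot2^{2L+1}\cdot2^{L+2}$ choices for the long sum, $t$ and $j$. So at most $2^{6L+5}$ primes are not good, whereas $\Omega(2^{8L}/L)$ primes have $8L$ digits. A random such prime is found, with high probability, by sampling and primality testing [1]. □

Since a good prime serves all queries of bounded size at once, any polynomial-time algorithm with an oracle for SIGN can be run with a ♯P-oracle and a single random prime.

## 3 Complexity of exact two-stage problems

We use the following formulation, which does not require the optimal value to be printed.

**Definition 3.1** EXACT TWO-STAGE. *Given a two-stage problem satisfying the boundedness assumptions, and a rational $\theta$, either report that no decision is feasible, or find an optimal first-stage decision $x$ and the sign of $f(x)-\theta$.*

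### 3.1 Discrete distributions

We first show that every long sum arises from a two-stage problem. The point is that a fixed recourse matrix can divide by a number that depends on the scenario.

**Theorem 3.1** *From a long sum $S$ with $2^k$ terms one can construct in polynomial time a two-stage problem with one first-stage variable, in which every $x\in X=[0,1]$ is feasible and $f(x)=2^{-k}Sx$. Its only random parameters are $k$ costs, each taking two values with probability $1/2$.*

PROOF. Let $L$ be the size of the long sum and $U=2^{L+1}$. Put $\alpha_i'=\alpha_i+2^L\beta_i$ and $\rho_i=\alpha'_i/\beta_i\in[0,U]$. Take a circuit of NOT and AND gates that computes the binary digits of $\alpha_i'$ and $\beta_i$ from $i$.

We define a polytope $R$ by the standard linearization of gates and products. It has variables $z_1,\dots,z_k\in[0,1]$ for the inputs, and a variable in $[0,1]$ for each gate. A NOT gate $\gamma$ with input $\gamma'$ gives the constraint $\gamma=1-\gamma'$. An AND gate $\gamma$ with inputs $\gamma',\gamma''$ gives

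$$\gamma\le\gamma',\qquad \gamma\le\gamma'',\qquad \gamma\ge\gamma'+\gamma''-1 .$$

Let $\mu_j$ and $\nu_j$ be the variables for the $j$-th digits of $\alpha'_i$ and $\beta_i$. Add variables $\rho,w_j\in[0,U]$ with

$$w_j\le\rho,\qquad w_j\le U\nu_j,\qquad w_j\ge\rho-U(1-\nu_j),\qquad \sum_j2^jw_j=\sum_j2^j\mu_j .$$

If $z=i\in\{0,1\}^k$, these constraints force every gate to its Boolean value, then $w_j=\nu_j\rho$, and finally $\rho=\rho_i$. Conversely, these values satisfy all the constraints.

By Cramer's rule we can compute a bound $\Delta$, of polynomial length, on the denominators of the vertices of $R$. Let $M=2U\Delta$, and let $\mathbf q_1,\dots,\mathbf q_k$ be independent and equal to $\pm M$ with equal probability. Consider maximizing $\rho+\sum_jq_jz_j$ over $R$. If $i$ is the indicator vector of the positive $q_j$, this objective equals

$$\rho+M\|i\|_1-M\|z-i\|_1 .$$

At a vertex with $z\ne i$ it is at most $U+M\|i\|_1-M/\Delta<M\|i\|_1$. The maximum is therefore $\rho_i+M\|i\|_1$.

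For the second stage, multiply all constant terms in the description of $R$ by $x$. Its feasible set is then $xR$, and

$$Q(x)=\left(2^{-k}S+2^L+Mk/2\right)x .$$

Now take $c=-2^L-Mk/2$. □

Applying the theorem to $S$ and $-S$, with $\theta=0$, reduces SIGN to EXACT TWO-STAGE.

Applying it to $S=1+\frac12+\dots+2^{-k}$ gives an instance of size polynomial in $k$ with optimal value $Q(1)+c=2^{-k}S$. Each prime in $(2^{k-1},2^k]$ divides the denominator of exactly one term, and hence divides the reduced denominator of the sum. The product of these primes has $\Omega(2^k)$ digits. So both the optimal value and $Q(1)$ are exponentially long.

For the converse reduction we want to use the ellipsoid method. Its cuts come from supergradients of $f$, which are exponentially long as well. We shorten them by the method of Frank and Tardos [9]. Their algorithm takes an explicit vector as input, so we check that sign queries suffice.

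**Lemma 3.1** *Suppose $g\in\mathbb R^n$ is given by an oracle that returns the sign of $g^Tz$ for integer vectors $z$. Given a positive integer $N$, one can find in time polynomial in $n$ and $\log N$ an integer vector $\hat g$ such that $\hat g^Tz$ and $g^Tz$ have the same sign for all $z\in\mathbb Z^n$ with $\|z\|_1\le N$.*

PROOF. Let $D=2^{n^2}(4N)^n$. By simultaneous approximation [14], for any rational $w'\in\mathbb R^n$ one can find in polynomial time an integer $d$ with $1\le d\le D$ and a vector $v\in\mathbb Z^n$ with $\|dw'-v\|_\infty\le1/(4N)$.

We define vectors $g^1=g,g^2,\dots$, each represented as a known integer matrix times $g$. The oracle then answers sign queries about each of them. Suppose $g^j\ne0$. Find a coordinate $l$ of largest absolute value $\lambda=|g^j_l|$, and let $w=g^j/\lambda$. Comparing a coordinate of $w$ with a rational is a sign query, so bisection gives a rational $w'$ with $\|w-w'\|_\infty\le1/(4ND)$. Simultaneous approximation of $w'$ gives $d$ and $v^j$ with

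$$\|dw-v^j\|_\infty\le 1/(2N),$$

and hence $\|v^j\|_\infty\le D$. Put

$$g^{j+1}=dg^j-\lambda v^j=\lambda(dw-v^j).$$

Since $\lambda=\pm g_l^j$, this is again an integer matrix times $g$, and the largest entry of the matrix has grown by a factor of at most $2D$. Wherever $dw$ has an integer coordinate, $g^{j+1}$ vanishes. So $g^{j+1}$ keeps the zeros of $g^j$ and gains one at $l$. Thus $g^{r+1}=0$ for some $r\le n$.

Let $z$ be integral with $\|z\|_1\le N$. We have $d(g^j)^Tz=\lambda(v^j)^Tz+(g^{j+1})^Tz$, and the last term has absolute value at most $\lambda/2$. It follows that $g^Tz$ has the sign of the first non-zero integer among $(v^1)^Tz,\dots,(v^r)^Tz$, and is zero if they all vanish. These integers are bounded in absolute value by $ND$, so $\hat g=\sum_j(2ND)^{r-j}v^j$ has the required property. □

**Theorem 3.2** *With discrete parameters,* EXACT TWO-STAGE *can be solved in deterministic polynomial time with an oracle for* SIGN, *and hence in randomized polynomial time with a ♯P-oracle.*

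PROOF. *Step 1: some optimal decision is short.* Let $x^0$ be feasible. Consider the affine functions $x\mapsto(B^{-1}(h-Tx))_l$, where $B$ ranges over the bases of $[W\ I]$, $l$ over the rows, and $(T,h)$ over the finitely many realizations. Let $C$ be the polytope of those $x\in X$ at which every such function that is non-negative at $x^0$ is still non-negative.

For each realization $(q,T,h)$, some basis is primal and dual feasible at $x^0$, and it remains so throughout $C$. Hence all points of $C$ are feasible and $f$ is affine on $C$. Some vertex of $C$ is therefore at least as good as $x^0$.

Each inequality defining $C$ has polynomial length, so this vertex has length at most $\varphi$, a computable polynomial bound independent of $x^0$. Call the feasible points of length at most $\varphi$ *candidates*. They are finite in number, so if the problem is feasible, some candidate is optimal.

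*Step 2: values and supergradients are long sums.* Let $x$ be rational and feasible. For each scenario, a fixed polynomial-time linear programming algorithm returns an optimal dual solution $\pi$ of the second stage. Put

$$f(x)=c^Tx+E[\pi^T(\mathbf h-\mathbf Tx)],\qquad g=c-E[\mathbf T^T\pi]. \tag{2}$$

Then $f(x)$ and the coordinates of $g$ are long sums indexed by the scenarios. By weak duality, every feasible $x'$ satisfies

$$f(x')\le f(x)+g^T(x'-x). \tag{3}$$

*Step 3: cuts.* Set $f(x)=-\infty$ for infeasible $x$. Given any rational $x$, we compute in polynomial time, with the oracle, a non-zero vector $s$ such that

$$s^Tx'<s^Tx\quad\text{for every candidate $x'$ with } f(x')>f(x). \tag{4}$$

If $x\notin X$, we use a violated constraint. If $x\in X$, we look for a scenario with an infeasible second stage, which is an NP search problem. If there is one, Farkas' lemma gives $u\ge0$ with $u^TW\ge0$ and $u^T(h-Tx)<0$. Since $u^T(h-Tx')\ge0$ for feasible $x'$, we take $s=T^Tu$.

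Otherwise $x$ is feasible. Choose $N$, with $\log N$ polynomial in $\varphi$ and the length of $x$, so that for every candidate $x'$ some positive multiple of $x'-x$ is an integer vector of 1-norm at most $N$. Apply Lemma 3.1 to $g$, answering its queries by SIGN. By (3), $s=-\hat g$ satisfies (4).

If any of these cases produces $s=0$, then no candidate is better than $x$, and we return an arbitrary non-zero vector.

*Step 4: the search.* We use Theorem 6.4.1 of [10]. It provides a deterministic oracle-polynomial algorithm which, given a strong separation oracle for a polyhedron and a bound on the length of each of its defining inequalities, finds a point of the polyhedron or declares it empty.

Run this algorithm with a polynomial bound large enough to describe any single candidate, and answer every query $x$ with the vector of Step 3. These answers are valid for the empty polyhedron. So the algorithm stops in polynomial time and declares it empty.

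Suppose $x^*$ is an optimal candidate and no query point was optimal. By (4), every answer was then also valid for the polyhedron $\{x^*\}$. The algorithm would make the same run on a separation oracle for $\{x^*\}$ and declare that set empty, which is impossible.

Thus, if the problem is feasible, some query point is optimal. If no query point is feasible, we report infeasibility. Otherwise we use Step 2 and SIGN to select the best feasible query point and to compare its value with $\theta$. □

The evaluation of $Q$ extends to bounded mixed-integer second stages. There each scenario value is a short fraction computable with an NP-oracle. The proof of Theorem 2.1 is unchanged, except that it calls $\sharp\mathrm P^{\mathrm{NP}}$ functions. These are computable in polynomial time with a ♯P-oracle, by a theorem of Toda and Watanabe [18]. So comparing $Q(x)$ with a rational, at a given feasible $x$, remains in $\mathrm{BPP}^{\sharp\mathrm P}$.

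### 3.2 Continuous distributions

With uniform parameters, sums over scenarios become integrals over polytopes. A standard triangulation turns these back into sums.

**Lemma 3.2** *Given a polytope $P\subset\mathbb R^d$ by rational inequalities, and a rational polynomial $\psi$ of degree at most two, one can construct in polynomial time a long sum with value $\int_P\psi$.*

PROOF. We may assume that $P$ has dimension $d$, since otherwise the integral is zero. For a non-empty face $F$, let $v(F)$ be its lexicographically smallest vertex. If $\dim F\ge1$, then $F$ is the union of the pyramids with apex $v(F)$ over the facets of $F$, and their overlaps have measure zero in $F$. By induction, the possibly degenerate simplices

$$\mathrm{conv}\{v(F_0),\dots,v(F_d)\},\qquad F_0\subset\dots\subset F_d=P,\quad\dim F_j=j,$$

cover $P$ with overlaps of measure zero.

Encode such a chain uniquely by listing, for each $F_j$, the set of all inequalities that are tight on the whole of $F_j$. Linear programming checks this encoding and finds the points $v(F_j)$ in polynomial time.

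The term for the chain is the integral of $\psi$ over its simplex. If the simplex has volume $V>0$, write $\psi$ as a quadratic form in the barycentric coordinates $\lambda_j$ and use

$$\int\lambda_j\lambda_l=\frac{V(1+\delta_{jl})}{(d+1)(d+2)} .$$

This takes polynomial time. □

In particular, deciding which of two polytopes given by inequalities has the larger volume, or whether the volumes are equal, is in $\mathrm{BPP}^{\sharp\mathrm P}$. This holds in spite of Lawrence's examples, and it complements the ♯P-hardness of volume computation proved by Dyer and Frieze [6].

**Theorem 3.3** *Let each entry of $\mathbf q$, $\mathbf T$ and $\mathbf h$ be discrete or uniform. The following tasks can be carried out in deterministic polynomial time with an oracle for* SIGN, *and hence in randomized polynomial time with a ♯P-oracle.*

*(a) Given a feasible rational $x$, compare $Q(x)$ with a given rational, or find its $t$-th binary digit, with $t$ written in binary.*

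*(b) If $\mathbf T$ and $\mathbf h$ are discrete, solve* EXACT TWO-STAGE.

PROOF. Fix a feasible rational $x$ and put $r=h-Tx$. We first select one optimal basis for each realization. Add slack variables, so that the matrix is $[W\ I]$ and the cost vector is $\bar q=(q,0)$. For small $\epsilon>0$, replace $r$ and $\bar q$ by

$$r+(\epsilon,\epsilon^2,\dots,\epsilon^{m_1}),\qquad \bar q-(\epsilon,\epsilon^2,\dots,\epsilon^{n_1+m_1}).$$

The problem remains feasible and bounded. For every basis, each basic variable and each non-basic reduced cost is a polynomial in $\epsilon$. Its non-constant part is non-zero and does not depend on $(q,r)$. So for small $\epsilon$ the problem is primal and dual non-degenerate. It has exactly one optimal basis $B$, the same for all small $\epsilon$, and this is the basis we select. Letting $\epsilon\to0$ shows that $\pi=(B^{-1})^T\bar q_B$ is an optimal dual solution of the unperturbed problem.

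For small $\epsilon$, the sign of each of these polynomials is that of its lowest non-zero coefficient. The condition that a given $B$ is selected is therefore an explicit system of linear inequalities in $(q,r)$, some weak and some strict.

Now fix the values $\omega$ of the discrete parameters, and parametrize the uniform ones affinely by $\xi\in[0,1]^d$. The case $d=0$ was treated in Section 3.1. Since $x$ is fixed, $q$ and $r$ are affine in $\xi$. The regions in which the various bases are selected partition the cube.

In the description of such a region, inequalities that do not involve $\xi$ can be checked directly. Making the others weak changes the region by a null set. This gives a polytope $P(\omega,B)$, possibly empty, in polynomial time. Each expectation in (2) now has the form

$$\sum_{\omega}\sum_B\Pr\{\omega\}\int_{P(\omega,B)}\psi_{\omega,B}(\xi)\,d\xi ,$$

where $\psi_{\omega,B}$ is an explicit polynomial of degree at most two. By Lemma 3.2 this is a long sum, indexed by $\omega$, $B$ and a chain of faces. Part (a) follows from the remarks after Definition 2.1.

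We have also re-established Step 2 in the proof of Theorem 3.2. The other steps use discreteness only for $\mathbf T$ and $\mathbf h$. This proves (b). □

All these tasks can therefore be carried out in polynomial space. Part (b) covers the model with uniform costs that Dyer and Stougie considered just before their warning about PSPACE.

## 4 Complexity of near ties

Polynomially many leading digits of a long sum can be approximated with a ♯P-oracle and no randomness, by (1). One might hope that a non-zero long sum is never so small that more are needed. We show that it can be, and that such near ties encode the following problem of Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [2].

**Definition 4.1** PosSLP. *Given a straight-line program that computes an integer $Z$ from the constant 1 by additions, subtractions and multiplications, decide whether $Z>0$.*

**Theorem 4.1** PosSLP *reduces to* SIGN, *and hence to* EXACT TWO-STAGE *with discrete parameters, by a deterministic polynomial-time Turing reduction. Moreover, for every $\sigma\ge6$ there is a long sum of size polynomial in $\sigma$ whose value lies strictly between $0$ and $2^{-2^\sigma}$.*

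PROOF. Let the program have at most $\sigma$ operations, where $\sigma\ge6$. Then $|Z|\le2^{2^\sigma}$. Put $N=4^{\sigma-1}$. We use an integral known from elementary estimates for the primes [16],

$$I=\int_0^1t^N(1-t)^N\,dt=\sum_{j=0}^N\frac{(-1)^j\binom Nj}{N+j+1},$$

together with the integer

$$\Lambda=\prod_{l=1}^{\sigma}\binom{2^l}{2^{l-1}}^{2\sigma}.$$

We have $0<I\le4^{-N}$ and $\log_2\Lambda<4\sigma2^{\sigma}$. Hence $\log_2(\Lambda I)<2^\sigma(4\sigma-2^{\sigma-1})\le-8\cdot2^\sigma$, and so

$$|Z\Lambda I|<2^{-2^\sigma}. \tag{5}$$

We will construct a long sum that differs from $Z\Lambda I$ by an integer.

Every prime in $(2^{l-1},2^l]$ divides $\binom{2^l}{2^{l-1}}$. So $\Lambda$ is divisible by every positive integer up to $4^\sigma$ whose prime factors are all at most $2^\sigma$. A denominator $N+j+1$ is at most $4^\sigma$, and so has at most one prime factor above $2^\sigma$, counted with multiplicity.

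If it has none, the $j$-th term of $Z\Lambda I$ is an integer and we discard it. Otherwise $N+j+1=pm$, with $p>2^\sigma$ prime, $m<p$ and $m\mid\Lambda$. The term is then $n_j/p$ for an integer $n_j$ satisfying

$$n_j\equiv(-1)^jZ\,m^{-1}\Lambda\binom Nj\pmod p .$$

The residues of $Z$ and $m^{-1}$ can be computed in polynomial time. The factor $\Lambda\binom Nj$ is a product of polynomially many binomial coefficients. By Lucas' theorem it is congruent to a product of polynomially many coefficients $\binom ae$ with $0\le a,e<p$. Such a coefficient is 0 or 1 unless $0<e<a$, and in that case

$$\binom ae\equiv\sum_{z=1}^{p-1}\left(-(1+z)^az^{-e}\bmod p\right)\pmod p .$$

To see this, expand $(1+z)^a$ and recall that $\sum_{z=1}^{p-1}z^l\equiv0$ for $0<|l|<p-1$.

Multiplying out these sums gives an integer $n_j'\equiv n_j\pmod p$. It is a sum of polynomial-time computable integers, indexed by tuples of values of $z$. Consequently $S=\sum_jn_j'/p$, taken over the terms not discarded, is a long sum. Its index consists of $j$, $p$ and the tuple. The circuit need not factorize $N+j+1$, since it only has to check that $p$ is a prime divisor exceeding $2^\sigma$.

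By construction $J=S-Z\Lambda I$ is an integer. By (5) it is the integer nearest to $S$, so it has polynomial length and the oracle finds it. Then $S-J=Z\Lambda I$ is a long sum with the sign of $Z$. Taking $Z=1$ proves the last assertion. □

With Theorem 3.1, this gives two-stage problems of size polynomial in $\sigma$ whose only optimal decision is $x=1$, although $x=0$ is within $2^{-2^\sigma}$ of optimal. It also shows that the bound $\mathrm P^{\sharp\mathrm P}$ stated in [7], if true for the exact problem, would place PosSLP in $\mathrm P^{\sharp\mathrm P}$. We know of no proof of that inclusion.

## 5 Postlude

Under our boundedness assumptions, exact two-stage linear programming with discrete constraint data and discrete or uniform costs has the complexity of counting, up to randomized reductions.

Much of the work following [7] concerns lower bounds. Hanasusanto, Kuhn and Wiesemann [11] corrected the hardness proof for uniform distributions and extended it to highly accurate approximation. Buchheim [4] studies what happens when the second stage is small.

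On the side of upper bounds, de Campos, Stamoulis and Weyland [5] show that approximating weighted counts with exponentially small additive error is no harder than counting, and they apply weighted counting to two-stage combinatorial problems. Theorem 4.1 shows that this accuracy does not suffice for linear recourse. Forcier, Gaubert and Leclère [8] prove that, with finitely supported constraint data, $Q$ is affine on cells that do not depend on the cost distribution. Step 1 of Theorem 3.2 is a simple form of this fact. Their polynomial-time algorithms require fixed dimensions.

The general route to exact arithmetic on exponentially long numbers uses the threshold circuits of Hesse, Allender and Barrington [12], and spends several nested counting oracles. In this way PosSLP was placed in $\mathrm P^{\mathrm{PP}^{\mathrm{PP}^{\mathrm{PP}}}}$ in [2]. Theorems 2.1 and 4.1 give $\mathrm{PosSLP}\in\mathrm{BPP}^{\sharp\mathrm P}$ as a by-product. We recall a bound of this kind being announced by Meiburg [15]. We have not been able to check that source, and we claim no priority for this consequence.

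Two questions remain. The first is whether SIGN is in $\mathrm P^{\sharp\mathrm P}$. By Theorems 3.1 and 3.2, this is equivalent to the exact form of the upper bound stated in [7].

The second concerns optimization with uniform right-hand sides, where the optimal decision can be irrational. For example, with $\mathbf h_1,\mathbf h_2$ uniform on $[0,1]$, the objective $x/4-E[(x-\mathbf h_1-\mathbf h_2)^+]$ equals $x/4-x^3/6$ on $[0,1]$ and is maximized at $1/\sqrt2$. Theorem 3.3(a) applies at each feasible rational decision, but we do not know whether comparing the optimal value with a rational is in $\mathrm{BPP}^{\sharp\mathrm P}$ for such problems.

## References

[1] M. Agrawal, N. Kayal, and N. Saxena. PRIMES is in P. *Annals of Mathematics*, 160:781–793, 2004.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38:1987–2006, 2009.

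[3] D. Bailey, P. Borwein, and S. Plouffe. On the rapid computation of various polylogarithmic constants. *Mathematics of Computation*, 66:903–913, 1997.

[4] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[5] C. P. de Campos, G. Stamoulis, and D. Weyland. A structured view on weighted counting with relations to counting, quantum computation and applications. arXiv:1701.06386, 2017.

[6] M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17:967–974, 1988.

[7] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

[8] M. Forcier, S. Gaubert, and V. Leclère. Exact quantization of multistage stochastic linear problems. *SIAM Journal on Optimization*, 34, 2024.

[9] A. Frank and É. Tardos. An application of simultaneous diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

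[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, 1988.

[11] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[12] W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65:695–716, 2002.

[13] J. Lawrence. Polytope volume computation. *Mathematics of Computation*, 57:259–271, 1991.

[14] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[15] A. Meiburg. ∃ℝ ⊆ CH. Preprint, 2026. Cited from memory.

[16] M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 89:126–129, 1982.

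[17] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, pages 301–315. János Bolyai Mathematical Society, 1993.

[18] S. Toda and O. Watanabe. Polynomial-time 1-Turing reductions from ♯PH to ♯P. *Theoretical Computer Science*, 100:205–221, 1992.
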